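\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically Tight Bounds on the Covering Radius of LDGM Codes of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a low-density generator-matrix (LDGM) code can compress \emph{every} binary word, that is, how small its covering radius can be. We first show that any LDGM code can be turned into one of almost the same rate whose worst-case distortion is at most the average distortion of the original. The price is one additional edge per check node. We then determine the optimal gap to the sphere-covering bound. For fixed $D\in(0,\frac12)$ and maximum generator degree $\ell\to\infty$, the least rate needed for worst-case distortion $D$ exceeds $1-h(D)$ by $(1+o(1))(1-h(D))P_\ell(D)/\ln2$. Here $P_\ell(D)$ is the exponentially small error probability of the length-$\ell$ repetition code on the binary symmetric channel with parameter $D$. The best earlier upper bound on this gap that we know of is $O(\log\ell/\ell)$. The matching lower bound holds already for the average distortion of each individual code. It follows that a bound conjectured by Kudekar and Urbanke fails for every such $D$ and all large $\ell$, even for worst-case distortion.
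\end{abstract}

\section{Introduction}
An LDGM code of blocklength $m$ and rate $R=k/m$ is the row space $C$ of a sparse binary $k\times m$ matrix $G$. To compress a source word $s\in\GF^m$, the encoder picks an index word $w\in\GF^k$, and the decoder outputs $wG$. The rows of $G$ are the \emph{generators}. We identify a binary vector with its support, and we call $w_g$ the \emph{value} of the generator $g$. The columns are the \emph{check nodes}, or \emph{positions}. The degree of a row or column is its Hamming weight $|\cdot|$. If a fraction $L_i$ of the generators has degree $i$, we write $L(x)=\sum_iL_ix^i$. Logarithms are binary, and $h$ is the binary entropy function.

Let $d(s,C)$ be the Hamming distance from $s$ to $C$. The \emph{average distortion} and the \emph{worst-case distortion} of the code are
\[
\frac{2^{-m}}m\sum_{s}d(s,C)\qquad\text{and}\qquad\frac1m\max_sd(s,C).
\]
The first is the optimal performance on a binary symmetric source. The second is the normalized covering radius. Consider codes of any length whose generators have degree at most $\ell$. Let $R_\ell(D)$ be the infimum of the rates of those with average distortion at most $D$, and define $R^*_\ell(D)$ likewise for worst-case distortion. Then
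\[
1-h(D)\le R_\ell(D)\le R_\ell^*(D).
\]

We want to know how large these gaps are. Let $P_\ell(D)$ be the error probability of majority decoding of the length-$\ell$ repetition code on the binary symmetric channel with parameter $D$, ties being broken by a fair coin. It is non-increasing in $\ell$, and $P_{2n}=P_{2n-1}$. By Stirling's formula, uniformly on compact subsets of $(0,\frac12)$,
\begin{equation}\label{eq:stirling}
P_\ell(D)\sim\frac{(4D(1-D))^{\lceil\ell/2\rceil}}{(1-2D)\sqrt{2\pi\ell}}.
\end{equation}
Our main result is that, for fixed $D\in(0,\frac12)$ and $\ell\to\infty$,
\begin{equation}\label{eq:main}
R_\ell^*(D)-(1-h(D))\sim\frac{1-h(D)}{\ln2}\,P_\ell(D),
\end{equation}
and that the same holds for $R_\ell(D)$.

\section{Review}
Work on LDGM quantizers has concentrated on the average distortion. Wainwright and Maneva \cite{WM} gave message-passing encoders which come close to the Shannon bound in experiments. Martinian and Wainwright \cite{MW} bounded the distortion of random ensembles from above by the second moment method. Dimakis, Wainwright, and Ramchandran \cite{DWR} showed that such ensembles stay away from the Shannon bound as long as the degrees are bounded.

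Without a degree constraint, linear codes attain the rate $1-h(D)$ also in the worst case. Cohen \cite{Coh} proved this with an excess rate of $O(\log m/m)$. Direct sums of such codes of length $\ell$ give $R_\ell^*(D)\le1-h(D)+O(\log\ell/\ell)$, and we are not aware of a better bound. Potukuchi and Zhang \cite{PZ} studied explicit covering codes assembled from short ones.

The cosets of LDGM codes also arise in rate-distance bounds for their duals. Iceland and Samorodnitsky \cite{IS} showed that there are exponentially fewer cosets of small weight than words of small weight. Shangguan and Yang \cite{SY} improved their estimate by tracking the coset-weight generating function while generators are added one at a time.

Our starting point is the paper of Kudekar and Urbanke, whose bounds on the distortion apply to individual codes.

\begin{theorem}[Kudekar, Urbanke \cite{KU}]\label{thm:ku}
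An LDGM code with $L(x)=x^\ell$, rate $R$, and average distortion $D$ satisfies, for all $D\le p<\frac12$,
\[
R\ge\frac{1-h(D)-\mathrm{KL}(D\|p)}{1-\log\bigl(1+(\frac p{1-p})^\ell\bigr)},
\]
where $\mathrm{KL}$ is the binary relative entropy.
\end{theorem}

They also put forward a conjecture on the output entropy of the test channel. It would imply the stronger bound
\begin{equation}\label{eq:conj}
R\ge\frac{1-h(D)}{1-H_\ell(D)},\qquad
H_\ell(D)=\sum_{i=0}^\ell\binom\ell i(1-D)^iD^{\ell-i}\log\Bigl(1+\bigl(\tfrac D{1-D}\bigr)^{2i-\ell}\Bigr).
\end{equation}

\subsection{Outline}
Suppose that a randomized encoder has expected distortion at most $D$ for each fixed source word. Then the worst-case distortion is at most $D$. We build such encoders by cutting the source word into blocks. Each block is masked by generator values which were chosen in earlier blocks, so that it looks uniformly random.

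Section~\ref{sec:dither} carries this out for an arbitrary code. Section~\ref{sec:iso} strengthens Theorem~\ref{thm:ku} and gives the lower bound in (\ref{eq:main}). Section~\ref{sec:defer} contains the main construction. To reach the constant in (\ref{eq:main}), the masking edges must also help to reduce the distortion. We achieve this by letting later blocks change the value of a generator to which the earlier blocks are indifferent.

For a parameter $p\in(0,\frac12)$ we write
\[
\theta=\frac p{1-p},\qquad\beta=\log\frac1\theta=h'(p),\qquad B=2\sqrt{p(1-p)}.
\]
Let $S_n$ be a sum of $n$ independent signs, each equal to $-1$ with probability $p$. Then $\E\theta^{S_n/2}=B^n$, and for every function $f$,
\begin{equation}\label{eq:sym}
\E[\theta^{S_n}f(S_n)]=\E f(-S_n).
\end{equation}
Hence $P_n(p)=\frac12\E\min(1,\theta^{S_n})$. Also, $H_n(p)=\E\log(1+\theta^{S_n})$ is the conditional entropy of the bit sent with a repetition code. For odd $n$ this is the entropy of the sign of $S_n$ given $|S_n|$.

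\section{Bound Via Dithering}\label{sec:dither}
\begin{theorem}[Bound Via Dithering]\label{thm:dither}
Let $C$ have rate $R>0$, generator degrees at most $\ell$, check degrees at most $r$, and average distortion $D$. For every $\epsilon>0$ there is a code of rate at most $R+\epsilon$, with generator degrees at most $\ell+\lceil1/R\rceil$ and check degrees at most $r+1$, whose worst-case distortion is at most $D$.
\end{theorem}

Discussion: (i) Making the error independent of the source by a dither is a classical idea \cite{Ziv}. Here the dither is part of the codeword, so no shared randomness is needed. (ii) The proof is related to the fact that local algorithms on XORSAT instances of large girth perform equally well for all right-hand sides; see, e.g., \cite{BFM}.

\begin{example}[The Degrees Must Increase]
Adding a generator $g$ lowers the covering radius by at most $\lceil|g|/2\rceil$. To see this, take a farthest word and flip it on $\lfloor|g|/2\rfloor$ positions of $g$. Thus every code has covering radius at least $m-\sum_g\lceil|g|/2\rceil$.

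The code $G=[I\;0]$ has $\ell=1$ and $D=(1-R)/2$. To match it in the worst case for every $\epsilon$, we need a degree $\ell'$ with $2\lceil\ell'/2\rceil-1\ge1/R$. So the increment $\lceil1/R\rceil$ is optimal when it is even, and within one of optimal otherwise.

The repetition code of length $3$ has $r=1$ and $(R,D)=(\frac13,\frac14)$. With check degrees at most $1$, the worst-case distortion is at least $(1-R)/2$. So $r+1$ cannot be replaced by $r$.
\end{example}

{\em Proof of Theorem~\ref{thm:dither}.}
We use a butterfly network with parameters $N$ and $T$. Its \emph{blocks} are the pairs $(t,x)$, where $t\in\{1,\dots,T\}$ is the \emph{stage} and $x\in\mathbb Z_N^T$. Each block has $m$ positions, $N$ input wires, and $N$ output wires. For $t<T$ and $j\in\mathbb Z_N$, output $j$ of $(t,x)$ is input $j$ of $(t+1,x+je_t)$, where $e_t$ is the $t$-th unit vector.

Every wire carries a generator. Each input wire of stage $1$ carries a new generator, a \emph{seed}, to which the encoder gives an independent uniform value. The seeds add $N/(mT)$ to the rate.

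The $N$ parents of a block of stage $t+1$ differ in coordinate $t$, and all ancestors of a parent agree with that parent in this coordinate. So the parents have disjoint ancestries, and we get the following property.
\begin{itemize}
\item[($*$)] Fix $s$. If each block computes the messages on its output wires from $s$, its input messages, and fresh randomness, then the $N$ input messages of any block are independent.
\end{itemize}

Now take $N=m$ and put a copy of $C$ in each block. Join the generator on input wire $i$ to position $i$. Let the output wires carry the $k$ generators of the copy, each on at most $\lceil m/k\rceil$ wires. The degrees are as claimed, and the rate is $R+1/T$.

Fix $s$ and encode stage by stage. Assume that the values on the input wires of a block are uniform bits. By ($*$) they are independent, so their sum $X$ with the local part of $s$ is uniform on $\GF^m$. Let $Z$ be a fixed word of minimum weight in the coset $X+C$. Choose $w$ uniformly among the solutions of $wG=X+Z$. Since $X+Z$ is uniform on $C$, the word $w$ is uniform, and the assumption passes to the next stage.

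The error in the block is $Z$, and $\E|Z|=Dm$. Hence for every $s$ some outcome has distortion at most $D$. Take $T\ge1/\epsilon$. \hfill$\blacksquare$

\section{Bound Via Isoperimetry}\label{sec:iso}
\begin{theorem}[Bound Via Isoperimetry]\label{thm:iso}
An LDGM code of rate $R$, degree distribution $L(x)$, and average distortion at most $D$ satisfies, for all $p\in(0,\frac12)$,
\[
R\Bigl(1+\sum_iL_i\log(1-P_i(p))\Bigr)\ge1-h(D)-\mathrm{KL}(D\|p).
\]
In particular, for $D\in(0,\frac12)$ and $\ell\ge1$,
\[
R_\ell^*(D)\ge R_\ell(D)\ge\frac{1-h(D)}{1+\log(1-P_\ell(D))}.
\]
\end{theorem}

Discussion: (i) Since $P_\ell(p)\ge\theta^\ell/(1+\theta^\ell)$, this contains Theorem~\ref{thm:ku}. (ii) Up to normalization, the function $Q$ below is the one in \cite{SY}, and we too add one generator at a time. The difference lies in the one-step estimate, which we obtain from Harper's theorem.

{\em Proof.}
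The \emph{simplicial order} lists $\GF^j$ by increasing weight. Among words of equal weight, $x$ precedes $y$ if $x$ has a one in the first coordinate where they differ. Harper's theorem \cite{Har} says that the closed neighborhood of an initial segment is an initial segment, and that no set of the same size has a smaller closed neighborhood.

Let $f:\GF^j\to\mathbb Z$ be $1$-Lipschitz, with $j\ge1$, and let $\mu(x)=\theta^{f(x)}$. We claim that
\begin{equation}\label{eq:half}
\mu(A)\le(1-P_j(p))\,\mu(\GF^j)\qquad\text{whenever }|A|=2^{j-1}.
\end{equation}
Rearrange the values of $f$ so that they are non-decreasing in the simplicial order. Before the rearrangement, the neighborhood of $\{f\le t\}$ lies in $\{f\le t+1\}$. By Harper's theorem this remains true afterwards, so $f$ stays $1$-Lipschitz. We may therefore assume that $A$ is the first half of the order.

Let $j$ be odd, so that $A=\{|x|<j/2\}$. Let $\mu_i$ be the mean of $\mu$ on the words of weight $i$. Averaging over edges gives $\mu_{i+1}\ge\theta\mu_i$, so $\mu_i/\theta^i$ is non-decreasing. The share of $A$ is thus at most its share for $\mu_i=\theta^i$, which is $1-P_j(p)$.

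If $j$ is even, then $A=\{x_2+\dots+x_j<(j-1)/2\}$. Apply the odd case for each value of $x_1$, and use $P_j=P_{j-1}$. This proves (\ref{eq:half}).

Let $Q(C)=\sum_s\theta^{d(s,C)}$. Adding a generator $g$ replaces each term by the larger of the terms at $s$ and $s+g$. Fix the coordinates outside $g$, and apply (\ref{eq:half}) to a set $A$ which contains a maximizer from each such pair. This gives
\[
Q(C+\langle g\rangle)\le2(1-P_{|g|}(p))\,Q(C),
\]
which also holds for $g=0$, as $P_0=\frac12$. We start from $Q(\{0\})=(1+\theta)^m$. By Jensen's inequality,
\[
2^m\theta^{Dm}\le Q(C)\le(1+\theta)^m\prod_g2(1-P_{|g|}(p)).
\]
Take logarithms and note that $1+D\log\theta-\log(1+\theta)=1-h(D)-\mathrm{KL}(D\|p)$. \hfill$\blacksquare$

\section{Bound Via Deferred Decisions}\label{sec:defer}
\begin{theorem}[Bound Via Deferred Decisions]\label{thm:defer}
Fix $D\in(0,\frac12)$. As $\ell\to\infty$, there are arbitrarily long LDGM codes with $L(x)=x^\ell$, worst-case distortion at most $D$, and rate at most
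\[
(1-h(D))\Bigl(1+\frac{1+o(1)}{\ln2}P_\ell(D)\Bigr).
\]
\end{theorem}

Discussion: (i) Together with Theorem~\ref{thm:iso} this proves (\ref{eq:main}). So for large degrees the gap in Theorem~\ref{thm:iso} cannot be improved by any constant factor, even if we only ask for a bound on the covering radius. (ii) Since $h(x)\ge2x$ on $[0,\frac12]$, we have $H_\ell(D)\ge2P_\ell(D)$. As $2>1/\ln2$, these codes violate (\ref{eq:conj}) for every $D\in(0,\frac12)$ and all large $\ell$.

\begin{example}[Rate Close to One Half]
Let $D=0.11$. Theorem~\ref{thm:ku} with $p=D$ bounds the gap from below by a term of order $\theta^\ell$, where $\theta\approx0.124$. Direct sums bound it from above by $O(\log\ell/\ell)$. Its true order is $B^\ell/\sqrt\ell$, where $B\approx0.626$.
\end{example}

{\em Proof of Theorem~\ref{thm:defer}.}
We first construct a code for one block, in three lemmas. We then connect the blocks and analyze the encoder.

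Let $p$ range over a fixed compact neighborhood of $D$ in $(0,\frac12)$. All constants depend only on this neighborhood. We take $\ell$ large, then $m$ large, and finally $T$ large. Write $\ell=a+b$, where $a$ is odd and $b\in\{\lfloor\sqrt\ell\rfloor,\lfloor\sqrt\ell\rfloor+1\}$. A typical generator will have $a$ edges in its own block and $b$ edges in later blocks. Put
\[
\delta=B^{\ell-\ell^{2/3}},\qquad k=\lfloor m(1-h(p+2\delta))\rfloor,\qquad\gamma=2^{-10}.
\]
The symbol $\nu$ stands for any quantity that is $O(B^\ell e^{-c\sqrt\ell})$ for some constant $c>0$. It absorbs powers of $\ell$, and $\nu=o(P_\ell(p))$ by (\ref{eq:stirling}). Examples are
\[
\delta^2,\qquad\delta e^{-c\ell},\qquad\theta^{-b}B^{3a/2},\qquad\theta^{b/2}B^a=B^\ell(2-2p)^{-b}.
\]
We abbreviate $H_a=H_a(p)$, and note that $H_a\le h(B^a)=O(\delta)$.

Call a random word $Z\in\GF^m$ \emph{admissible} if its bits are independent and $|\prob\{Z_i=1\}-p|\le\delta$ for all $i$. The \emph{margin} of a word $c$ is $M(c)=|Z+c|-|Z|$. For a set $U$ of generators, let $c_U$ be their sum.

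\begin{lemma}[Base Code]\label{lem:base}
There is a constant $\omega\in(0,\frac12)$ with the following property. For all large multiples $m$ of $2a$, there is a code $C$ with $k$ generators of degree $a$, check degrees between $1$ and $\ell$, and $\dim C\ge k-\ell$, such that:
\begin{itemize}
\item[(A)] $|c_U|\ge\frac34a|U|$ whenever $|U|\le\gamma m/a$.
\item[(B)] With probability $1-o_m(1)$, uniformly over admissible $Z$, each $c\in C$ with $M(c)\le0$ equals $c_U$ for some $U$ with $|U|\le\gamma m/a-1$.
\item[(C)] Each nonzero word of $C^\perp$ has weight at least $\omega m$.
\end{itemize}
\end{lemma}

{\em Proof.}
We use Gallager's ensemble \cite{Gal}. Parts (A) and (C) are the usual first moment estimates \cite{SS,Gal}, which we need uniformly in $\ell$.

Let $r=\lfloor ka/m\rfloor$. Then $\kappa\le r/a<1$ for a constant $\kappa>0$. Take $r+2$ independent uniform partitions of the positions into cells of size $a$, called \emph{layers}. All cells of the first $r$ layers are generators. Fewer than $m/a$ further generators are needed. We take them from the last two layers, using at most half of the cells of each. We show that each property holds with probability tending to one.

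(A) Fix $U$ with $|U|=j$ and $y=ja/m\le\gamma$, and expose its $ja$ edges one by one. Each lands on a previously seen position with conditional probability at most $2y$. If $|c_U|<\frac34aj$, this happens more than $ja/8$ times. So the expected number of violating sets of size $j$ is at most
\[
(ea/y)^j\,2^{ja}(2y)^{ja/8}=\bigl[512ea\,(512y)^{a/8-1}\bigr]^j.
\]
This is at most $2^{-j}$, and it tends to zero for fixed $j$. The sum over $j\ge1$ therefore tends to zero.

(B) Margins decrease when ones are added to $Z$. So it suffices to treat iid bits with parameter $p'=p+\delta$, and we may assume that $|Z|$ is within $m^{2/3}$ of $p'm$. For an index word $u$, let $\alpha_t$ be the fraction of the cells of layer $t$ which it selects. Put $\sigma=\prod_{t\le r+2}(1-2\alpha_t)$.

A uniform word of weight $\alpha m$ has point probabilities at most $m+1$ times those of an iid word with parameter $\alpha$. So the law of $uG$ is at most $(m+1)^{r+2}$ times the iid law with parameter $x=(1-\sigma)/2$. With $\theta'=p'/(1-p')$, Chernoff's bound gives
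\[
\prob\{M(uG)\le0\mid Z\}\le(m+1)^{r+2}(1-x+x\theta')^{m-|Z|}(1-x+x/\theta')^{|Z|}=2^{-mJ+o(m)}.
\]
Here $J=\mathrm{KL}(p'\|\frac{1-\sigma\zeta}2)$ and $\zeta=1-2p'$. From $\ln(1+y)\le y$ and from Pinsker's inequality we get
\[
J\ge1-h(p')-|\sigma|\log e\qquad\text{and}\qquad J\ge\zeta^2(1-\sigma)^2/2.
\]
There are polynomially many profiles $(\alpha_t)$. The number of index words with a given profile is at most $2^{mF}$, where
\[
F=\frac km-\frac1a\sum_{t\le r}(1-h(\alpha_t))\le\frac1a\Bigl(1+\sum_{t\le r}h(\alpha_t)\Bigr).
\]

Suppose that $|\sigma|\le\kappa^2/4$. We use $1-h(\alpha)\ge\frac{\log e}2(1-2\alpha)^2$, the AM-GM inequality, and $r\ge4$. They give
\[
F\le\frac km-\frac{\kappa\log e}2|\sigma|^{1/2}\le\frac km-|\sigma|\log e.
\]
Thus $F-J\le h(p+\delta)-h(p+2\delta)<0$.

Next let $\alpha'_t=\min(\alpha_t,1-\alpha_t)$, so that $\sum_t\alpha'_t\le\frac12\ln(1/|\sigma|)$. If $|\sigma|>\kappa^2/4$, this sum is $O(1)$, and $F=O(\log a/a)$ by concavity of $h$. If also $\sigma\le1-\gamma$, then $F-J\le-\zeta^2\gamma^2/4$.

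By the union bound and Markov's inequality, all but a vanishing fraction of the codes have the following property: with probability $1-o_m(1)$ over $Z$, no $u$ with $\sigma\le1-\gamma$ has $M(uG)\le0$. In particular, no such $u$ has $uG=0$.

Finally let $\sigma>1-\gamma$. An even number of layers have $\alpha_t>\frac12$, and they are all among the first $r$. Each of these layers sums to the all-one word, so complementing $u$ on them does not change $uG$. The resulting set $U$ has size $\frac ma\sum_t\alpha'_t\le0.6\,\gamma m/a$. This proves (B). If $uG=0$, then $U$ is empty by (A). Hence the kernel has at most $2^r$ elements, and $\dim C\ge k-\ell$.

(C) Consider a word of weight $w=xm>0$. It is orthogonal to a layer only if it meets each cell an even number of times. Placing its ones one at a time, at least $w/2$ of them must then fall into a cell already hit. For $x\le a^{-3}$ this has probability at most $2^w(2xa)^{w/2}\le x^{w/4}$. The expected number of dual words of weight $w$ is thus at most $(ex^{r/4-1})^w$. The sum of these terms tends to zero as in (A).

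For $a^{-3}\le x\le\frac12$, comparison with an iid word bounds the probability for one layer by
\[
(m+1)\Bigl(\frac{1+(1-2x)^a}2\Bigr)^{m/a}\le(m+1)\,2^{-\frac m{4a}\min(xa,1)}.
\]
So the expected number of dual words has exponent at most $h(x)-\frac\kappa4\min(xa,1)$. For $x\le1/a$ this is negative, since $h(x)\le x\log(ea^3)$. For $1/a\le x\le\omega$ it is negative if we choose $\omega$ with $h(\omega)<\kappa/4$. \hfill$\square$

Fix such a code. Each generator meets fewer than $\ell^2$ others. For admissible $Z$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\prob\{M(c)<b\}\le\theta^{-b/2}\tilde B^{|c|},\qquad\tilde B=B+\delta/\sqrt\theta.
\end{equation}
Call a generator $g$ \emph{low} if $M(g)<b$. For $g\ne g'$ we have
\begin{equation}\label{eq:low}
\prob\{g\text{ low}\}\le\frac\delta{2\ell},\qquad
\prob\{g,g'\text{ low}\}\le\theta^{-b}\tilde B^{|g+g'|}(1+\delta/\theta)^a=\nu.
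\end{equation}
The second estimate is Markov's inequality for $\theta^{(M(g)+M(g'))/2}$, combined with (A).

\begin{lemma}[Entropy Within a Coset]\label{lem:entropy}
For admissible $Z$, the entropy of $Z$ given its coset satisfies $H(Z\mid Z+C)\le kH_a+m\nu$.
\end{lemma}

{\em Proof.}
Let $Z^*$ be a fixed word of minimum weight in the coset, and let $M^*$ denote margins with respect to $Z^*$. Then $M^*\ge0$ on $C$. On the event in (B), write $Z+Z^*=c_U$ with $|U|\le\gamma m/a-1$. Outside this event put $U=\emptyset$. Then $H(Z\mid Z+C)\le H(U\mid Z^*)+o(m)$.

Call two generators adjacent if they meet. The connected components $V$ of $U$ occupy disjoint positions, so each has $M(c_V)=-M^*(c_V)\le0$. Call $g$ \emph{exceptional} in either of two cases:
\begin{itemize}
\item $g$ is low and meets another low generator;
\item $g$ belongs to or is adjacent to a connected set $V$ with $2\le|V|\le\gamma m/a$ and $M(c_V)<b$.
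\end{itemize}
There are at most $k\ell^{4j}$ connected sets of size $j$, since each is traced by a walk around a spanning tree. By (A), (\ref{eq:chernoff}), and (\ref{eq:low}), the expected number of exceptional generators is at most
\[
k\ell^2\nu+\sum_{j\ge2}k\ell^{4j}\cdot j\ell^2\cdot\theta^{-b/2}\tilde B^{3aj/4}=m\nu.
\]

We claim that on the event in (B) every other generator satisfies
\begin{equation}\label{eq:match}
\bigl(\one\{g\in U\},\,\min(M^*(g),b)\bigr)=\bigl(\one\{M(g)<0\},\,\min(|M(g)|,b)\bigr).
\end{equation}
Let $V$ be the component of $g$ in $U\cup\{g\}$. If $V=\{g\}$, then $M^*(g)=\pm M(g)$, with the minus sign exactly when $g\in U$. Since $a$ is odd, $M^*(g)>0$, and (\ref{eq:match}) follows.

If $|V|\ge2$, then $M(c_V)\ge b$, and so $g\notin U$. The set $V\setminus\{g\}$ is a union of components of $U$, whence
\[
b\le M(c_V)=M(c_{V\setminus\{g\}})+M^*(g)\le M^*(g).
\]
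Moreover, $g$ is adjacent to a component of $U$. As $g$ is not exceptional, this component is a single generator. That generator is low, so $g$ is not low. Both sides of (\ref{eq:match}) thus equal $(0,b)$.

Denote the two sides of (\ref{eq:match}) by $(\xi_g^*,\tau_g^*)$ and $(\xi_g,\tau_g)$, and let $\pi_g$ be the probability that they differ. Then $\sum_g\pi_g\le m\nu$. By Fano's inequality and concavity of $h$,
\[
H(U\mid Z^*)\le\sum_gH(\xi_g^*\mid\tau_g^*)
\le\sum_g\bigl(H(\xi_g\mid\tau_g)+2h(\pi_g)+\pi_g\log b\bigr)
\le\sum_gH(\xi_g\mid\tau_g)+m\nu.
\]
The point probabilities of $M(g)$ are at most $1+O(\ell\delta)$ times those of $S_a$. The function $(x+y)h(\frac x{x+y})$ is homogeneous and increasing in both arguments. Hence
\[
H(\xi_g\mid\tau_g)\le(1+O(\ell\delta))\bigl(H_a+h(\prob\{S_a\le-b\})\bigr),
\]
where the last term accounts for $\tau_g=b$. Since $\prob\{S_a\le-b\}\le\theta^{b/2}B^a$, this is at most $H_a+\nu$. \hfill$\square$

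The next lemma is a soft-covering statement. Its proof is the Fourier argument for extracting randomness with a small-bias set; compare \cite{DS}.

\begin{lemma}[Completion]\label{lem:complete}
Let $(Y_i,Z_i)$, $i\le m$, be independent pairs, with $Y_i$ finite-valued and $Z_i$ binary. Suppose that $q_i=\prob\{Z_i=1\mid Y_i\}$ lies in $[\frac p2,1-\frac p2]$ and that $\prob\{q_i\ne p\}\le\delta$. If $m$ is large in terms of $\ell$ and $p$, we can add $k'$ generators of degree at most $a$ to $C$, where
\begin{equation}\label{eq:count}
k+k'\le m-\sum_i\E h(q_i)+kH_a+m\nu,
\end{equation}
so that the new code $C'$ has the following property. The pair $(Y,Z+C')$ is within total variation distance $\delta^2$ of $Y$ paired with an independent uniform coset.
\end{lemma}

{\em Proof.}
The word $Z$ is admissible. So Lemma~\ref{lem:entropy} gives
\[
\bar H:=H(Z+C\mid Y)\ge\sum_i\E h(q_i)-kH_a-m\nu.
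\]
By the choice of $k$, the deficiency $K=m-\dim C-\bar H\ge0$ is $O(\delta m)$. Let $\lambda=1-2\omega$ and
\[
k'=\Bigl\lceil\frac{K+2\delta^2m}{1-\log(1+\lambda^a)}\Bigr\rceil\le K+m\nu.
\]
Since $\dim C\ge k-\ell$, this yields (\ref{eq:count}).

Let $\mu_y$ be the law of the coset $Z+C$ given $Y=y$. The variable $-\log\mu_Y(Z+C)$ has mean $\bar H$. It changes by at most $\log(2/p)$ when one pair $(Y_i,Z_i)$ is changed. By the Efron-Stein inequality its variance is $O(m)$. Obtain $\mu_y'$ from $\mu_y$ by deleting the atoms of mass above $2^{-\bar H+\delta^2m}$. On average over $y$, the deleted mass is $o_m(1)$. By Parseval's identity,
\[
\sum_{\chi\in C^\perp}\hat\mu_y'(\chi)^2\le2^{K+\delta^2m},\qquad\text{where }\hat\mu'_y(\chi)=\sum_{z+C}\mu_y'(z+C)(-1)^{\chi\cdot z}.
\]

Choose each new generator independently as a sum of $a$ independent uniform unit vectors. By (C), and since $a$ is odd, a nonzero $\chi\in C^\perp$ is orthogonal to all of them with probability at most
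\[
\bigl((1+\lambda^a)/2\bigr)^{k'}\le2^{-K-2\delta^2m}.
\]
Project $\mu_y'$ to the cosets of $C'$. By Cauchy-Schwarz, its squared $L^1$ distance from the uniform measure of the same mass is at most $\sum_{0\ne\chi\in C'^\perp}\hat\mu_y'(\chi)^2$. This has expectation at most $2^{-\delta^2m}$. So the expected total variation distance in the statement is $o_m(1)$, and some choice of generators works. \hfill$\square$

{\em The code.}
Take the network of Section~\ref{sec:dither} with $N=kb$. Index the wires by pairs $(g,n)$, where $g$ is a generator of $C$ and $1\le n\le b$. Each block contains a copy of $C$, whose generators we call its \emph{own}. It also contains \emph{extra} generators from Lemma~\ref{lem:complete}, for a law specified below. Together they span a code $C'$.

Since $m\le kb\le mb$, we can attach the input wires to the positions so that each position gets between $1$ and $b$ wires. The generator on an input wire is joined to the position of that wire. Output $(g,b)$ carries the own generator $g$. For $n<b$, output $(g,n)$ carries the generator which arrived on input $(g,n+1)$. Thus $n$ counts the edges still to be placed, and all degrees are at most $a+b=\ell$.

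{\em The noise parameters.}
For integers $x$ and $n\ge0$ define
\[
v_n(x)=\E\max(1,\theta^{x+S_n}).
\]
We will use $\log v_n(x)$ to measure the benefit of being allowed to change a generator which has margin $x$ and $n$ edges left. For $x\ge0$ we have $1\le v_n(x)\le2$. For $x\ge n$ we have $v_n(x)=1$, and we set $v_n(\infty)=1$. Conditioning on one step and using (\ref{eq:sym}), we get
\[
v_n(x)=(1-p)v_{n-1}(x+1)+p\,v_{n-1}(x-1),\qquad v_n(-x)=\theta^{-x}v_n(x).
\]
In particular $v_n(0)=2(1-p)v_{n-1}(1)$. For $0\le x<n$ put
\[
q(n,x)=\frac{p\,v_{n-1}(x-1)}{v_n(x)}.
\]
This is the probability of a downward step in the Doob transform of the walk by $v$. We have $q(n,0)=\frac12$, and always $q(n,x)\in[\frac p2,1-\frac p2]$.

{\em The encoder.}
Fix $s$ and process the blocks stage by stage. The \emph{current margin} of a generator is the number of its processed positions that are correct, minus the number that are in error. Flipping its value raises the current number of errors by this margin.

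Some generators are marked \emph{live}. We maintain two invariants. Live generators have pairwise disjoint sets of processed positions. A live generator on a wire $(g,n)$ has current margin in $\{0,\dots,n-1\}$. The message on a wire consists of the value of its generator and a \emph{label}. The label is the current margin if the generator is live, and $\infty$ otherwise. Seeds are not live.

In a block, let $Y_i$ be the list of labels arriving at position $i$. If exactly one of them is finite, say $x$ on wire $(g,n)$, put $q_i=q(n,x)$. Otherwise put $q_i=p$. If two or more are finite, these generators cease to be live, and we speak of a \emph{collision}. Let $X_i$ be the source bit at $i$ plus the values arriving at $i$. We now take three steps.
\begin{enumerate}
\item Draw $Z$ from the product law with parameters $q_i$, conditioned on $Z\in X+C'$. Choose the values of the own and extra generators uniformly among those which produce $X+Z$. The error pattern in the block is now $Z$.
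\item A live generator arriving at $i$ with label $x$ now has margin $x+1-2Z_i$. If this is $-1$, flip the generator, which removes one error. Its margin is then $x'=|x+1-2Z_i|$ in all cases. It stays live if and only if $x'<n-1$.
\item Call a low own generator \emph{isolated} if it meets no other low own generator and no position at which a finite label arrived. Flip each isolated $g$ with $M(g)<0$, which removes $|M(g)|$ errors. Mark each isolated $g$ with $|M(g)|<b$ as live.
\end{enumerate}
These steps preserve the invariants. By disjointness, no flip changes the margin of another live or isolated generator. Write $x^-=\max(-x,0)$, and let $\epsilon_i$ be $Z_i$ minus the indicator of a flip at $i$ in step 2. Processing the block changes the total number of errors by exactly
\[
\Delta=\sum_i\epsilon_i-\sum_{g\text{ isolated}}M(g)^-.
\]
Both $\Delta$ and the output labels are functions of $(Y,Z)$.

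{\em The law of the messages.}
We show by induction on the stage that each wire has three properties. Its value is uniform and independent of its label. The law of its label does not depend on $s$. Its label is finite with probability at most $\delta/\ell$. The seeds satisfy all three.

Assume this for the inputs of a block. By ($*$), the $Y_i$ are independent, and the input values are iid uniform and independent of $Y$. Every position has a wire, so $X$ is uniform and independent of $Y$.

Define the \emph{ideal law} of $(Y,Z)$ by keeping the law of $Y$ and drawing the $Z_i$ independently with parameters $q_i$. It satisfies the hypotheses of Lemma~\ref{lem:complete}, and we choose the extra generators of the block for this law. They do not depend on $s$.

Under the actual law the coset $Z+C'$ is uniform and independent of $Y$. Given $Y$ and the coset, the two laws agree. So the actual law of $(Y,Z)$ does not depend on $s$, and it is within $\delta^2$ of the ideal law. By (\ref{eq:low}), an own generator becomes live with probability at most $\delta/(2\ell)+\delta^2\le\delta/\ell$. A generator passing through can only be live if it was live before.

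It remains to check the values. Given $(Y,Z)$, the vector of all input, own, and extra values after step 1 is uniform on the affine space of assignments with error pattern $Z$. This space is invariant under flipping an own generator together with any one input wire at each of its positions. Every position lies in an own generator. Hence each own value and each input value is uniform given $(Y,Z)$. The flips in steps 2 and 3 are determined by $(Y,Z)$, so they preserve this. The induction is complete.

{\em The cost of one block.}
Let $\Phi_{\rm in}$ and $\Phi_{\rm out}$ be the sums of $\log v_n(\text{label})$ over the input and output wires $(g,n)$. Write $\Phi_{\rm out}=\Phi_{\rm own}+\Phi_{\rm pass}$, according as $n=b$ or $n<b$. We first compute under the ideal law.

If exactly one finite label $x$ arrives at $i$, on a wire $(g,n)$, then
\begin{equation}\label{eq:step}
\beta\,\E[\epsilon_i\mid Y]-h(q_i)-\log(1-p)=\E[\log v_{n-1}(x')\mid Y]-\log v_n(x).
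\end{equation}
Indeed, for $x\ge1$ both sides equal $\mathrm{KL}(q_i\|p)$. For $x=0$ we have $\epsilon_i=0$, and both sides equal $-\log(2-2p)$. At all other positions the left side is zero. The expected number of finite labels lost in collisions is at most $mb^2(\delta/\ell)^2\le m\delta^2$, and each contributes at most $1$ to $\Phi_{\rm in}$. Summing over $i$, we get
\begin{equation}\label{eq:pass}
\beta\sum_i\E\epsilon_i-\sum_i\E h(q_i)\le m\log(1-p)+\E[\Phi_{\rm pass}-\Phi_{\rm in}]+m\nu.
\end{equation}

For the own generators put $\phi(x)=\beta x^-+\log v_b(|x|)$. This function is non-negative, vanishes for $x\ge b$, and is $O(\ell)$ for $|x|\le a$. In particular $\E\phi(S_a)=O(\delta)$. With probability at least $1-a\delta$ no finite label arrives on $g$, and given this event $M(g)$ has the law of $S_a$. By (\ref{eq:low}), the probability that $g$ is low and meets another low generator is at most $\nu$. Therefore
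\begin{equation}\label{eq:own}
\E\Bigl[\beta\sum_{g\text{ isolated}}M(g)^-+\Phi_{\rm own}\Bigr]=\E\sum_{g\text{ isolated}}\phi(M(g))\ge k\,\E\phi(S_a)-m\nu.
\end{equation}
Combining (\ref{eq:count}), (\ref{eq:pass}), and (\ref{eq:own}) gives
\begin{equation}\label{eq:block}
k+k'+\beta\,\E\Delta\le m(1+\log(1-p))+k\bigl(H_a-\E\phi(S_a)\bigr)+\E[\Phi_{\rm out}-\Phi_{\rm in}]+m\nu.
\end{equation}
Also $\E\Delta=m(p+O(\delta))$, because $Z$ is admissible and steps 2 and 3 each remove at most $m\delta$ errors on average. The variables $\Delta$, $\Phi_{\rm in}$, and $\Phi_{\rm out}$ are $O(\ell m)$. Passing to the actual law therefore changes their expectations by $O(\ell m\delta^2)$, and both statements remain valid.

We now evaluate the middle term of (\ref{eq:block}). Let
\[
\psi(x)=1-\frac{v_b(x)}{1+\theta^x}=\frac{\E\min(1,\theta^{x+S_b})}{1+\theta^x}.
\]
This function is even. From $\min(1,y)\le\sqrt y$ we get $\psi\le B^b$. By (\ref{eq:sym}),
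\[
\E\psi(S_a)=\tfrac12\E[(1+\theta^{S_a})\psi(S_a)]=\tfrac12\E\min(1,\theta^{S_\ell})=P_\ell(p).
\]
Since $\log(1+\theta^x)=\beta x^-+\log(1+\theta^{|x|})$, it follows that
\begin{equation}\label{eq:const}
H_a-\E\phi(S_a)=-\E\log(1-\psi(S_a))\le\frac{P_\ell(p)}{(1-B^b)\ln2}.
\end{equation}
Thus all $\ell$ edges of a generator count, although only $a$ of them lie in its own block.

{\em Conclusion.}
Sum (\ref{eq:block}) over all blocks. The terms $\Phi$ cancel on all internal wires. The outputs of the last stage and the seeds contribute $O(b/T)$ per position, which is at most $\nu$ for large $T$. Let $R_p$ be the rate of the whole code and $D_p$ the expected distortion of the encoder. The number $D_p$ is the same for every $s$, so it bounds the worst-case distortion. We have $D_p=p+O(\delta)$, and by (\ref{eq:const}),
\[
R_p+\beta D_p\le1+\log(1-p)+(1+o(1))\frac{1-h(p)}{\ln2}P_\ell(p).
\]
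The tangent to $h$ at $p$ gives $h(D_p)\le\beta D_p-\log(1-p)$. Hence
\[
R_p\le1-h(D_p)+(1+o(1))\frac{1-h(p)}{\ln2}P_\ell(p).
\]

To reach the prescribed distortion, let $\eta=(2\sqrt{D(1-D)})^{3\ell/4}$ and use the two parameters $p=D\pm\eta$. For both we have $\delta=o(\eta)$ and $P_\ell(p)\sim P_\ell(D)$. The two values of $D_p$ lie on opposite sides of $D$, within distance $2\eta$. Take a direct sum of copies of the two codes for which the length-weighted mean of the $D_p$ lies in $[D-\eta^2,D)$. Covering radii add under direct sums. By Taylor's formula the rate is at most
\[
1-h(D)+O(\eta^2)+(1+o(1))\frac{1-h(D)}{\ln2}P_\ell(D),
\]
and $\eta^2=o(P_\ell(D))$.

Finally, take many copies of this code, append $\ell$ positions, and use them to raise every generator degree to exactly $\ell$. The rate does not increase, and with enough copies the worst-case distortion stays below $D$. \hfill$\blacksquare$

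\section{Discussion and Open Questions}
We have compared the average and the worst-case distortion of LDGM codes in two ways. For any code, one additional edge per check node closes the gap between them, up to an arbitrarily small loss in rate. At fixed distortion and large generator degree, the optimal gaps to the Shannon bound agree to leading order with no increase in that degree.

It remains open whether $R^*_\ell(D)=R_\ell(D)$ holds exactly once $\ell$ is large in terms of $D$. Some condition of this kind is needed. By the first example, $R_\ell^*(D)\ge(1-D)/\lceil\ell/2\rceil$, whereas $R_\ell(D)\le1-2D$. So for fixed $\ell$ the two functions differ near $D=\frac12$.

Our constructions are existence results. The network has $TN^T$ blocks, and we make no claim about practical lengths. It would be interesting to know how short a code can be while its gap stays within a constant factor of (\ref{eq:main}). In particular, does a blocklength polynomial in $1/P_\ell(D)$ suffice?

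\end{document}
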